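\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overlap, depth, and training time:\\ the stability of the orthogonality barrier for identity effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brugiapaglia, Liu, and Tupper proved that a feedforward network trained by stochastic gradient descent (SGD) cannot extend the rule ``the two letters are identical'' to new letters if the letters are encoded by orthonormal vectors. Their proof rests on an exact symmetry, which a small perturbation of the encoding destroys. How much of the conclusion survives? We consider encodings that are orthonormal up to an error $\eps$, and bias-free ReLU networks with $H$ layers, of fixed large width, trained with a fixed small step size. The training set is fitted in a time independent of $\eps$, but accuracy on new letters stays at chance for $\exp(c\,\eps^{-H})$ epochs. We construct encodings that attain this bound up to the constant $c$. With biases in every layer we prove a lower bound of $\exp(c/\eps)$. When there are many new letters, exponential lower bounds hold even if each occurrence of a letter is perturbed separately, so that the data have no symmetry at all. The exponential delay is specific to unregularized SGD: with $\ell^2$ regularization it falls to order $\log(1/\eps)$, and with the Adam method it can vanish.
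\end{abstract}

\section{Introduction}

Suppose a learner is taught that $\A\A$ and $\B\B$ are good words and that $\A\B$ and $\B\A$ are bad ones, and is then asked about $\Y\Y$ and $\Y\Z$. Suppose also that its eyesight is not quite perfect, so that $\Y$ looks very slightly like $\A$, and $\Z$ very slightly like $\B$. A person would hardly notice the resemblance, and would not need it. For a feedforward neural network it is the only link between the question and the lesson. Can the network make use of it, and if so, how much training does that take?

A rule that depends on whether two parts of an object are the same is called an \emph{identity effect}. Whether neural networks can generalize such rules has been debated since \citet{marcus}. Building on \citet{tupper}, \citet{blt} settled the case where there is no resemblance. If letters are encoded by orthonormal vectors, then a feedforward network with Gaussian initial weights, trained by SGD, gives $\Y\Y$ and $\Y\Z$ ratings with the same distribution. They obtained the same conclusion for Adam with the one-hot encoding. \citet{dinverno} took this framework to graph neural networks, and \citet{boix} proved that multilayer perceptrons with one-hot inputs fail on general template tasks. Like the lower bound of \citet{ng}, all these results come from an exact symmetry.

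Encodings that are learned, or drawn at random, are at best approximately orthogonal. In their experiments with handwritten digits, \citet{blt} encoded each image by the output of a classifier, which is a perturbed one-hot vector. They credited the perturbation with breaking the ``orthogonality barrier'', and found that generalization was better with larger perturbations and with shallow networks. Networks can also succeed with random dense encodings \citep{geiger,tong}. One might therefore suspect that the impossibility theorems describe an isolated case. We know of no earlier result that says how far from orthogonality they extend.

We answer this question in terms of training time. Let all inner products between letters be within $\eps$ of their orthonormal values. For bias-free ReLU networks with $H$ layers, we show that the number of epochs for which the barrier is guaranteed to stand is
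\[
\exp\big(\Theta(\eps^{-H})\big)\quad\text{without regularization},\qquad
\Theta\big(\log(1/\eps)\big)\quad\text{with $\ell^2$ regularization}.
\]
Before this time, expected accuracy on new letters is near $1/2$ for \emph{every} such encoding. After it, the learner of our opening paragraph is right about every word formed from new letters. The statements concern SGD itself, with backpropagation through all layers, and make no assumption about the course of training. They are asymptotic as $\eps\to0$, with the width and the step size held fixed.

Section~\ref{sec:main} proves an approximate rating impossibility theorem for arbitrary feedforward architectures, and states the facts about ReLU networks that we combine with it. Section~\ref{sec:identity} derives the lower bounds and the matching examples, and then treats noisy encodings and Adam. The Appendix contains the analysis of the training dynamics.

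\section{Main results}\label{sec:main}

We use the framework of \citet{blt}. Each letter $a$ is encoded by a vector $x_a\in\R^d$, and the word $ab$ by $w=(x_a,x_b)$. The data set is $D=\{(w_i,r_i)\}_{i=1}^n$. The model gives $w$ the rating $f(B,Cw)$, where $C=[C^1\ C^2]\in\R^{m\times 2d}$ is the first weight matrix and $B$ collects the other parameters. We write $\Theta=(B,C)$. Norms are Euclidean or Frobenius unless marked otherwise.

Let $F_i(\Theta)$ be the loss on the $i$th example plus $(\lambda/n)\|\Theta\|^2$, where $\lambda\ge0$. A step of SGD on the batch $I$ is
\[
\Theta\leftarrow\Theta-\eta\sum_{i\in I}\nabla F_i(\Theta),\qquad\text{with } 2\eta\lambda<1 .
\]
An epoch runs through a partition of the examples into batches of fixed sizes $n_1,n_2,\ldots$. The partition may change from epoch to epoch, independently of the initialization. This includes random reshuffling and full-batch training. We write $\Theta_k$ for the parameters after $k$ epochs and $L_k(D,w)=f(B_k,C_kw)$. The gradient of the $i$th loss with respect to $C$ has the form $gw_i^T$, so
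\begin{equation}\label{eq:rep}
C_k=\omega^kC_0+\sum_{i=1}^n g_{k,i}\,w_i^T,\qquad \omega=\prod_j\big(1-2\eta\lambda n_j/n\big),
\end{equation}
where $g_{k,i}\in\R^m$ accumulates the contributions of example $i$. Note that $\omega=1$ if $\lambda=0$.

The learner \emph{accepts} a word if its rating exceeds $1/2$. Given a set $U$ of at least two new letters, its accuracy after $k$ epochs is
\[
\Acc_k=\tfrac12\,(\text{fraction of words $yy$ accepted})+\tfrac12\,(\text{fraction of words $yz$, $y\ne z$, rejected}),
\]
where $y,z$ range over $U$. Guessing gives $1/2$. The accuracy for $U$ is the average of the accuracies for its two-element subsets, so we begin with $U=\{\Y,\Z\}$. We write $\TV$ for total variation distance.

\begin{thm}[Approximate rating impossibility]\label{thm:approx}
Let $C_0$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of $B_0$, with $\sigma>0$. Let $P$ be the orthogonal projection onto the span of the letters occurring in $D$. Put $s_y=\|x_y-Px_y\|$, suppose $s=\min(s_\Y,s_\Z)>0$, and define
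\[
\kappa_k=\min\left\{1,\ \frac1{2s}\left(\frac{\|C_k\|^2\,\|P(x_\Y-x_\Z)\|^2}{\sigma^2\omega^{2k}}+2m(s_\Y-s_\Z)^2\right)^{1/2}\right\}.
\]
Then, for any model $f$, any loss, and any $k$,
\[
\TV\big(L_k(D,\Y\Y),L_k(D,\Y\Z)\big)\le\E\kappa_k,\qquad
\big|\E\,\Acc_k-\tfrac12\big|\le\tfrac12\,\E\kappa_k^2 .
\]
\end{thm}

\begin{proof}
Condition on $B_0$, $C_0^1P$, $C_0^2P$, and the batches. The losses depend on $C$ only through $C^1P$ and $C^2P$, so by induction on the steps this fixes $B_k$, $C_k^1P$, and $C_k^2P$. By \eqref{eq:rep}, $C_k^j(I-P)=\omega^kC_0^j(I-P)$ for $j=1,2$. These two Gaussian matrices are independent of each other and of the conditioning. Hence the pair $(C_k^1x_y,C_k^2x_z)$ has conditional law $\mu^1_y\otimes\mu^2_z$, where
\[
\mu^j_y=\mathcal N\big(C_k^jPx_y,\ \sigma^2\omega^{2k}s_y^2I_m\big).
\]
For $t\ge1$, the Kullback--Leibler divergence of $\mathcal N(a,t^2v^2I_m)$ from $\mathcal N(b,v^2I_m)$ is
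\[
\frac{\|a-b\|^2}{2v^2}+\frac m2(t^2-1-2\log t)\le\frac{\|a-b\|^2}{2v^2}+m(t-1)^2 .
\]
Pinsker's inequality now gives $t_j:=\TV(\mu^j_\Y,\mu^j_\Z)\le\kappa_k$. The conditional laws of the ratings of $\Y\Y$ and $\Y\Z$ are within $t_2$ of each other, and averaging proves the first claim.

For the second, let $\psi(a,b)$ be the indicator of $f(B_k,a+b)>1/2$. The conditional expectation of $\Acc_k-1/2$ equals
\[
\frac14\int\psi\;d\big[(\mu^1_\Y-\mu^1_\Z)\otimes(\mu^2_\Y-\mu^2_\Z)\big].
\]
The positive and negative parts of this signed measure each have mass $2t_1t_2$. So the expression is at most $t_1t_2/2\le\kappa_k^2/2$ in absolute value.
\end{proof}

For an orthonormal encoding $\kappa_k=0$, and we recover the conclusion of \citet{blt}. In general, a new letter reaches the first layer as a weak signal $C_k^jPx_y$, hidden in noise left over from the initialization. The advantage over guessing is quadratic in the signal-to-noise ratio, since both letters of the word have to be recognized. Training can raise this ratio by enlarging the weights or by shrinking the noise. We next determine how fast each of these happens.

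\subsection{Deep ReLU networks}

Let $\phi$ be the ReLU function, with $\phi'(0)=0$ in backpropagation. A network with $H\ge2$ layers, all hidden layers having width $m$, computes
\[
h(\Theta,w)=W_H\,\phi\big(\cdots\phi(W_1w+b_1)\cdots\big)+b_H
\]
and outputs the rating $1/(1+e^{-h})$. Thus $C=W_1$. We use the cross-entropy loss and independent $\mathcal N(0,\sigma^2)$ initial parameters. We allow three choices for the biases, and set
\[
p=\begin{cases}H&\text{if there are no biases, or only $b_1$,}\\ 1&\text{if every layer has a bias.}\end{cases}
\]
The last choice is the architecture in the feedforward experiments of \citet{blt}. The margin of an example with rating $r_i\in\{0,1\}$ is $q_i(\Theta)=(2r_i-1)h(\Theta,w_i)$.

\begin{prop}[Growth of the weights]\label{prop:growth}
Let $\bar D$ be a data set with nonzero inputs in which any two examples either coincide or have linearly independent inputs, and let $\delta>0$. There is an $m_0$, depending only on $H$, $\sigma$, $\delta$, and the Gram matrix of the inputs, with the following property. For every $m\ge m_0$ there are a number $\lambda_0>0$, a neighbourhood of the inputs of $\bar D$, and a bounded set $\cE$ of initializations of probability at least $1-\delta$, such that for each $\lambda\in[0,\lambda_0]$ and each sufficiently small $\eta$ the statements below hold. The constant $c$ is uniform over $\Theta_0\in\cE$, over the batches, and over data sets $D$ with inputs in the neighbourhood and the ratings of $\bar D$.
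\begin{enumerate}
\item[(a)] (No regularization.) If $\lambda=0$, then for all $k$,
\[
\|\Theta_k\|^p\le c\log(k+2),\qquad \sum_i\|g_{k,i}\|\le c\,\big(\log(k+2)\big)^{(H+1-p)/p}.
\]
For $k\ge c$ we have $\min_iq_i(\Theta_k)\ge\|\Theta_k\|^p/c>0$ and, if $p=H$, also $\|\Theta_k\|^H\ge(\log k)/c$.
\item[(b)] (Regularization.) If $\lambda>0$, then $\|\Theta_k\|\le c$ for all $k$. If moreover $D=\bar D$, then $\min_iq_i(\Theta_k)\ge1$ for $k\ge c$.
\end{enumerate}
\end{prop}

The growth rate $(\log k)^{1/H}$ is due to \citet{lyuli}, who proved it for gradient flow, and for gradient descent on smooth networks, assuming that the loss has become small. \citet{kunin} extended their gradient flow analysis to networks with biases. \citet{schechtman} obtained the rate for SGD on ReLU networks, assuming that the normalized margin stays bounded away from zero. We need a version that has no such assumptions and is uniform in the data, so we give a full proof in the Appendix.

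\section{Application to Identity Effects}\label{sec:identity}

Fix a list of $n$ training words, each rated $1$ if its letters agree and $0$ otherwise. Let $S$ be the set of letters occurring in them, and let $U$ be a finite set of new letters containing $\Y$ and $\Z$. We call an encoding \emph{$\eps$-orthonormal} if the inner product of any two of its vectors, possibly equal, is within $\eps$ of $1$ when they stand for the same letter and within $\eps$ of $0$ otherwise. The same definition applies to a \emph{noisy encoding}, which assigns a separate vector to each of the $2n$ occurrences of letters in the training words, and one vector to each letter of $U$. Encodings are not noisy unless we say so.

By \eqref{eq:rep} and the Gaussian initialization, the joint law of all ratings depends on these $2n+|U|$ vectors only through their Gram matrix. We may therefore take $d=2n+|U|$ and let the vectors be the columns of the square root of that matrix. As $\eps\to0$ they converge, uniformly over encodings, to a fixed orthonormal encoding. Let $\bar D$ be the training set in that encoding. We apply Proposition~\ref{prop:growth} to $\bar D$, with $\delta/4$ in place of $\delta$.

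In Theorems~\ref{thm:lower}--\ref{thm:noisy} we fix $H$, $\sigma$, and $\delta\in(0,1/2)$, then any width $m\ge m_0$, then $\lambda$, and then any sufficiently small step size $\eta$. The bound $m_0$ does not depend on $U$. The theorems hold for all sufficiently small $\eps>0$. Their positive constants may depend on everything just fixed, but not on $\eps$, $k$, the encoding, or its original dimension.

\subsection{Impossibility of correct ratings for nearly orthonormal encodings}

\begin{thm}[The barrier lasts exponentially long]\label{thm:lower}
Let $\lambda=0$. There is a constant $c_1$ such that, for every $\eps$-orthonormal encoding and every $k\le\exp(c_1\eps^{-p})$,
\begin{equation}\label{eq:chance}
\TV\big(L_k(D,\Y\Y),L_k(D,\Y\Z)\big)\le\delta\qquad\text{and}\qquad\big|\E\,\Acc_k-\tfrac12\big|\le\delta .
\end{equation}
On the other hand, with probability at least $1-\delta$, all training words are classified correctly from some epoch on, and that epoch is bounded independently of $\eps$.
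\end{thm}

\begin{proof}
For small $\eps$ the Gram matrix of the letters in $S$ has eigenvalues at least $1/2$. So each $y\in U$ has $\|Px_y\|^2\le2|S|\eps^2$ and $s_y=1+O(\eps)$. For every pair of new letters, the quantity in Theorem~\ref{thm:approx} therefore satisfies
\begin{equation}\label{eq:kappa}
\kappa_k\le c'\eps\,\big(1+\omega^{-k}\|\Theta_k\|\big).
\end{equation}
Here $\omega=1$, and on $\cE$ we have $\|\Theta_k\|\le(c\log(k+2))^{1/p}$. If $c_1$ and $\eps$ are small, then $\kappa_k\le\delta/2$ on $\cE$ throughout the stated range. Thus $\E\kappa_k^2\le\E\kappa_k\le\delta$, and Theorem~\ref{thm:approx} gives \eqref{eq:chance}. The last assertion is part of Proposition~\ref{prop:growth}(a).
\end{proof}

For example, let the letters be independent $\mathcal N(0,I_d/d)$ vectors. With probability $1-\delta$ this encoding is $O(d^{-1/2})$-orthonormal. As $d\to\infty$, a bias-free network of fixed width then stays at chance for $\exp(c\,d^{H/2})$ epochs.

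\subsection{Encodings that attain the bound}

We return to the learner with imperfect eyesight. Let $\pi\colon U\to S$ be a map such that all words $\pi(y)\pi(z)$, with $y,z\in U$, belong to the training set. Take orthonormal vectors $x_a$, $a\in S$, and $v_y$, $y\in U$, and encode the new letters by
\begin{equation}\label{eq:overlap}
x_y=\eps\,x_{\pi(y)}+\sqrt{1-\eps^2}\;v_y .
\end{equation}
This encoding is $\eps$-orthonormal. In our opening example $\pi(\Y)=\A$ and $\pi(\Z)=\B$.

\begin{thm}[The exponent is sharp]\label{thm:upper}
Let $\lambda=0$, let the network have no biases, and use the encoding \eqref{eq:overlap}. There is a constant $c_2$ such that the following holds with probability at least $1-\delta$. For all $k\ge\exp(c_2\eps^{-H})$ and all $y,z\in U$, the rating of $yz$ is at least $1-\delta$ if $\pi(y)=\pi(z)$, and at most $\delta$ otherwise. In particular, $\Acc_k=1$ if $\pi$ is injective.
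\end{thm}

\begin{proof}
We may choose the orthonormal vectors so that $D=\bar D$. Let $w$ encode $yz$, and let $w_i$ be the training word $\pi(y)\pi(z)$. The vector $v=(v_y,v_z)$ is orthogonal to all training words, so \eqref{eq:rep} gives
\[
C_kw=\eps\,C_kw_i+\omega^k\sqrt{1-\eps^2}\,C_0v .
\]
As a function of $C_kw$, the output $h$ is positively homogeneous of degree one and has Lipschitz constant at most $\|\Theta_k\|^{H-1}$. If $R_0$ bounds $\|\Theta_0\|$ on $\cE$, it follows that on $\cE$
\begin{equation}\label{eq:signal}
(2r_i-1)\,h(\Theta_k,w)\ge\eps\,q_i(\Theta_k)-2R_0\,\omega^k\|\Theta_k\|^{H-1}.
\end{equation}
By Proposition~\ref{prop:growth}(a), the right side is at least $\|\Theta_k\|^{H-1}(\eps\|\Theta_k\|/c-2R_0)$, and $\eps\|\Theta_k\|\ge(c_2/c)^{1/H}$. Choose $c_2$ so that $(c_2/c)^{1/H}\ge c(2R_0+1)$. Then the right side is at least $\|\Theta_k\|^{H-1}$, which exceeds $\log(1/\delta)$ for small $\eps$.
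\end{proof}

Binary distributed encodings provide an instance. Give the training letters disjoint sets of $j$ active bits. Let $\Y$ share one bit with $\A$, let $\Z$ share one bit with $\B$, and give each of them $j-1$ bits of its own. After division by $\sqrt j$ this is \eqref{eq:overlap} with $\eps=1/j$. So a single shared bit suffices for correct ratings, and the time needed is $\exp(\Theta(j^H))$.

The network need not confuse $\Y$ with $\A$ in order to succeed. Suppose that $\pi$ is injective, and that $D$ contains all words over $S$ together with the incomplete words $(x_a,0)$ and $(0,x_a)$, $a\in S$, rated $0$. Proposition~\ref{prop:growth} and the proofs above still apply. For a mixed word $ay$, the vectors $C_k(x_a,x_y)$ and $C_k(x_a,0)$ differ by at most $\eps\|\Theta_k\|+R_0$. Its output $h$ is therefore at most
\[
-\|\Theta_k\|^H/c+\|\Theta_k\|^{H-1}\big(\eps\|\Theta_k\|+R_0\big),
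\]
which is negative in the range of Theorem~\ref{thm:upper}. The same goes for $ya$. This network accepts $\Y\Y$, rejects $\A\Y$, and is correct on every two-letter word over $S\cup U$.

\subsection{Regularization}

For orthonormal encodings, the impossibility theorem of \citet{blt} holds with or without $\ell^2$ regularization. Its stability is very different in the two cases.

\begin{thm}[A logarithmic threshold]\label{thm:reg}
Let $0<\lambda\le\lambda_0$ and put $T_\eps=\log(1/\eps)/\log(1/\omega)$. There is a constant $c_3$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\eps$-orthonormal encoding, \eqref{eq:chance} holds for all $k\le T_\eps-c_3$.
\item[(ii)] For a network without biases and the encoding \eqref{eq:overlap} with $\pi$ injective, with probability at least $1-\delta$ we have $\Acc_k=1$ for all $k\ge T_\eps+c_3$.
\end{enumerate}
\end{thm}

\begin{proof}
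We work on $\cE$ and use Proposition~\ref{prop:growth}(b). In case (i), $\eps\omega^{-k}\le\omega^{c_3}$. So \eqref{eq:kappa} gives $\kappa_k\le c'\eps+c'c\,\omega^{c_3}\le\delta/2$ for large $c_3$, and we conclude as in Theorem~\ref{thm:lower}. In case (ii), $\omega^k\le\eps\omega^{c_3}$. So the right side of \eqref{eq:signal} is at least $\eps(1-2R_0c^{H-1}\omega^{c_3})$, which is positive for large $c_3$.
\end{proof}

Thus the passage from chance to perfect accuracy takes a bounded number of epochs. In contrast with Theorem~\ref{thm:upper}, the ratings in (ii) are only claimed to lie on the correct side of $1/2$.

\subsection{Noisy encodings}

When letters are presented as images, each occurrence has its own encoding. The training inputs may then span the whole space. In that case no nontrivial linear map fixes them, and Theorem~\ref{thm:approx} does not apply because $s=0$. The trained layers can now depend on the initial weights attached to the new letters. We show that if there are many new letters, the network has too little capacity to profit from this dependence.

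\begin{thm}[Rating impossibility without symmetry]\label{thm:noisy}
Let $\lambda=0$ and $W=H(m+1)(m+n+1)$. Suppose $|U|\ge c(\delta)HW\log W$, where $c(\delta)$ is a sufficiently large constant depending only on $\delta$. There is a constant $c_4$ such that, for every $\eps$-orthonormal noisy encoding,
\[
\E\max_{k\le T}\big|\Acc_k-\tfrac12\big|\le\delta,\qquad\text{where } T=\exp\big(c_4\,\eps^{-p/(H+1-p)}\big).
\]
\end{thm}

\begin{proof}
Let $N=|U|$ and identify $U$ with the integers modulo $N$. For the word $w$ encoding $yz$, \eqref{eq:rep} reads $C_kw=Z_{yz}+G_ka_{yz}$. Here $Z_{yz}=C_0^1x_y+C_0^2x_z$, the matrix $G_k$ has columns $g_{k,i}$, and $a_{yz}=(\ip{w_i}{w})_{i}$ is a deterministic vector in $[-2\eps,2\eps]^n$.

Call an $m\times n$ matrix \emph{admissible} if the norms of its columns sum to at most $\sigma\delta/(8\eps)$. By Proposition~\ref{prop:growth}(a), if $c_4$ is small then $G_k$ is admissible on $\cE$ for all $k\le T$. On $\cE$ the maximum in the theorem is therefore at most
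\[
\Psi=\sup_{B,\ G\text{ admissible}}\ \frac12\Big|A_0(B,G)-\frac1{N-1}\sum_{t\ne0}A_t(B,G)\Big|,
\]
where $A_t(B,G)$ is the fraction of $y\in U$ with $f(B,Z_{y,y+t}+Ga_{y,y+t})>1/2$.

The variable $\Psi\in[0,1/2]$ is a function of the $2N$ vectors $C_0^jx_y$. These are jointly Gaussian and centered, and their covariance tends to $\sigma^2I$ as $\eps\to0$. At a cost of $\delta/4$ in $\E\Psi$, we may assume that they are independent $\mathcal N(0,\sigma^2I_m)$ vectors. For each fixed $t$, including $t=0$, the $N$ vectors $Z_{y,y+t}$ are then independent copies of $Z\sim\mathcal N(0,2\sigma^2I_m)$.

Fix $B$ and an admissible $G$. Every shift $Ga_{yz}$ has norm at most $\sigma\delta/4$, so by Pinsker's inequality it changes the law of $Z$ by at most $\delta/4$ in total variation. Hence $\E A_t(B,G)$ is within $\delta/4$ of $\mathrm{Prob}(f(B,Z)>1/2)$, a number that does not depend on $t$.

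Finally, the classifiers $(Z,a)\mapsto\mathbf 1\{f(B,Z+Ga)>1/2\}$ are ReLU networks with $H$ layers and at most $W$ parameters. Such networks have VC dimension at most $V=O(HW\log W)$ \citep{bartlett}. Symmetrization, Sauer's lemma, and the maximal inequality for Rademacher sums require only that the sample points be independent. They give, for each $t$,
\[
\E\sup_{B,G}\big|A_t(B,G)-\E A_t(B,G)\big|=O\Big(\sqrt{(V/N)\log(eN/V)}\Big),
\]
which is at most $\delta/4$ if $c(\delta)$ is large. Altogether $\E\Psi\le3\delta/4$, and the complement of $\cE$ contributes at most $\delta/4$.
\end{proof}

Without biases the exponent of $1/\eps$ is again $H$, and it cannot be improved. Indeed, suppose the four words over $\{\A,\B\}$ are in the training set, and let $\pi$ divide $U$ as evenly as possible between $\A$ and $\B$. Theorem~\ref{thm:upper} then gives $\Acc_k\ge3/4$ for $k\ge\exp(c_2\eps^{-H})$, with probability at least $1-\delta$.

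\subsection{The Adam method}

The impossibility theorem for Adam has no stable version. We use the method of \citet{adam} in the form analyzed by \citet{blt}: each coordinate moves by a multiple of its first moment estimate divided by the square root of its second moment estimate. No constant is added to the denominator, and we read $0/0$ as $0$.

\begin{prop}\label{prop:adam}
Let $\A,\B\in S$ and $0<\eps<1$. Modify the one-hot encoding by setting
\[
x_\A=(1-\eps)e_\A+\eps e_\Y,\qquad x_\Y=\eps e_\A+(1-\eps)e_\Y,
\]
and likewise for $\B$ and $\Z$. Train any model $f(B,Cw)$ by Adam with $\lambda=0$. Then $(C^j_k-C^j_0)x_\Y=(C^j_k-C^j_0)x_\A$ for $j=1,2$ and all $k$, and likewise for $\Z$ and $\B$. If $C_0=0$, the ratings of $\Y\Y,\Y\Z,\Z\Y,\Z\Z$ equal the ratings that the same learner gives to $\A\A,\A\B,\B\A,\B\B$ under the one-hot encoding.
\end{prop}

\begin{proof}
In each block $C^j$, the gradients of columns $\A$ and $\Y$ are $(1-\eps)g$ and $\eps g$, where $g$ is the gradient with respect to $C^jx_\A$. Adam's updates do not change when a gradient history is multiplied by a positive constant. So both columns receive the update computed from the history of $g$, and hence so do $C^jx_\A$ and $C^jx_\Y$. The same holds for $\B$ and $\Z$. If $C_0=0$, induction on the steps shows that $B$ and the vectors $C^jx_a$, $a\in S$, evolve exactly as in the one-hot run.
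\end{proof}

So for every $\eps>0$ this learner is right about the new words as soon as it is right about the old ones, although at $\eps=0$ it cannot tell $\Y\Y$ from $\Y\Z$.

\section{Conclusion}

The learner of our opening paragraph can use a resemblance of size $\eps$. If it is a bias-free ReLU network with $H$ layers, trained by plain SGD, it needs $\exp(\Theta(\eps^{-H}))$ epochs to do so, and no other perturbation of that size helps sooner. The orthogonality barrier is thus stable under perturbation, and more so for deeper networks. The dependence on $\eps$ and on depth agrees in direction with the handwritten digit experiments of \citet{blt}. Our theorems do not cover those experiments, which use Adam and a noisy encoding with only two new digits, and we have run no experiments of our own.

Theorems~\ref{thm:lower}--\ref{thm:reg} describe generalization that begins long after the training set has been fitted, a phenomenon known as grokking \citep{power}. The mechanism of Theorem~\ref{thm:reg}, in which initial weights outside the span of the data decay, was analyzed by \citet{xu} for ridge regression. \citet{lyugrok} proved a transition at a logarithmic time for smooth homogeneous networks with large initialization and weight decay, and discussed a slower transition without weight decay. For diagonal linear networks, \citet{moroshko} showed that an extremely small loss is needed to overcome a large initialization. In our setting the initialization is fixed, and the delay is set by the geometry of the encoding.

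Several questions remain. Our constants depend on the width. The step size allowed by the proof is independent of $\eps$, but far smaller than those used in practice. For networks with biases we have proved lower bounds only, and we do not know whether the barrier ever falls when $\eps$ is small. We also do not know whether Theorem~\ref{thm:noisy} has an analogue, for expected accuracy, with just two new letters.

\section*{Appendix}

Here we prove Proposition~\ref{prop:growth}. Let $\ell(q)=\log(1+e^{-q})$, $\cL=\sum_i\ell(q_i)$, and $F=\sum_iF_i=\cL+\lambda\|\Theta\|^2$. We have $0\le\ell''\le-\ell'=1-e^{-\ell}\le\ell$. So $\log\ell$ and $\log(-\ell')$ are $1$-Lipschitz, and
\begin{equation}\label{eq:slopes}
\sum_i-\ell'(q_i)\ge1-e^{-\cL}.
\end{equation}

Freezing the on/off pattern $s$ of the hidden units turns $q_i$ into a polynomial $q_{i,s}$ of degree at most $H$, and $F_i$ into a smooth function $F_{i,s}$, which we call a \emph{piece}. The piece is \emph{active} at $\Theta$ if $s$ is the pattern of $w_i$ there. In that case $F_{i,s}(\Theta)=F_i(\Theta)$, and backpropagation returns $\nabla F_{i,s}(\Theta)$. A \emph{label} is a tuple $j=(s_1,\ldots,s_n)$, and we write $F^j=\sum_iF_{i,s_i}$. There are $K=2^{nm(H-1)}$ labels.

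\subsection*{Descent over a window of epochs}

A single step may increase $F$ by crossing a kink, so we look at many steps together. Descent inequalities for nonsmooth functions have been assembled from stratifications by \citet{chzhen}. For our purposes an elementary argument is enough. In the first lemma $K$ may be any positive integer.

\begin{lem}\label{lem:labels}
Let $Q\ge2$ be an integer and $J=Q^K$. Suppose each $t\in\{0,\ldots,J-1\}$ carries one of at most $K$ labels $j(t)$, and each label $j$ has an affine function $A_j$ with gradient $v_j$, where $\|v_j\|\le1$. Suppose points $\xi_t$ and numbers $\varphi_t$ satisfy
\[
\xi_{t+1}=\xi_t-v_{j(t)},\qquad|\varphi_{t+1}-\varphi_t|\le1,\qquad|\varphi_t-A_{j(t)}(\xi_t)|\le4 .
\]
Then $\varphi_J-\varphi_0+\|\xi_J-\xi_0\|^2/J\le12KJ/Q$.
\end{lem}

\begin{proof}
Define the \emph{defect} of an interval $[a,b]$ to be $\varphi_b-\varphi_a+\|\xi_b-\xi_a\|^2/(b-a)$. By Cauchy--Schwarz, it is at most the sum of the defects in any partition of the interval. Put $e_j(t)=\varphi_t-A_j(\xi_t)$. Since $\xi_b-\xi_a=-\sum_{a\le t<b}v_{j(t)}$, the defect of $[a,b]$ equals
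\begin{equation}\label{eq:defect}
\frac1{b-a}\sum_{a\le t<b}\big(e_{j(t)}(b)-e_{j(t)}(a)\big).
\end{equation}
Each $e_j$ changes by at most $2$ per step, and $|e_j(t)|\le4$ when $j(t)=j$.

We use induction on $K$. Cut $[0,J]$ into $Q$ blocks of length $J/Q$, and call a block \emph{full} if $K$ different labels occur in it. If there are full blocks, consider the interval from the start of the first to the end of the last. At both of its endpoints every label has $|e_j|\le4+2J/Q\le6J/Q$. By \eqref{eq:defect} its defect is at most $12J/Q$. When $K=1$ all blocks are full and we are done. Otherwise each remaining block has at most $K-1$ labels, and so has defect at most $12(K-1)J/Q^2$. There are at most $Q$ such blocks, and summing gives the claim.
\end{proof}

\begin{lem}\label{lem:window}
Let $\Theta$ be the iterate at the start of an epoch, and let $J=Q^K$ with $Q\ge2$ an integer. Consider the closed ball of radius $\eta M_1J$ about $\Theta$. Suppose that on this ball each $F_i$ is $(M_1/n)$-Lipschitz, and that each piece active somewhere in it has gradient at most $M_1/n$ and Hessian at most $M_2/n$ in norm throughout it. If $\eta M_2J^2\le1$, then the next $J$ epochs stay in the ball and end at a point $\Theta+\Delta$ with
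\begin{equation}\label{eq:descent}
F(\Theta+\Delta)\le F(\Theta)-\frac{\|\Delta\|^2}{\eta J}+\eta J\,\frac{15KM_1^2}{Q}.
\end{equation}
Moreover, $-\Delta/(\eta J)$ is within $M_1/J$ of a convex combination of gradients $\nabla F^j(\Theta)$ for which $|F^j(\Theta)-F(\Theta)|\le2\eta M_1^2J$.
\end{lem}

\begin{proof}
The steps of an epoch have total length at most $\eta M_1$, so the iterates stay in the ball. Let $\Theta^{(t)}$ be the iterate after $t$ of these epochs, and let $j(t)$ list the pieces used in the following epoch. Put
\[
v_j=\frac{\nabla F^j(\Theta)}{M_1},\quad \xi_t=-\sum_{t'<t}v_{j(t')},\quad
\varphi_t=\frac{F(\Theta^{(t)})}{\eta M_1^2},\quad A_j(\xi)=\frac{F^j(\Theta)}{\eta M_1^2}+\ip{v_j}{\xi}.
\]
Clearly $|\varphi_{t+1}-\varphi_t|\le1$. Each gradient used differs from the gradient of the same piece at $\Theta$ by at most $\eta M_1JM_2/n$. Hence
\begin{equation}\label{eq:track}
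\|\Theta^{(t)}-\Theta-\eta M_1\xi_t\|\le\eta^2M_1M_2J^2\le\eta M_1 .
\end{equation}
Each piece in $j=j(t)$ is active within $\eta M_1$ of $\Theta^{(t)}$, so $|F(\Theta^{(t)})-F^j(\Theta^{(t)})|\le2\eta M_1^2$. Linearizing $F^j$ at $\Theta$ costs at most $M_2(\eta M_1J)^2/2\le\eta M_1^2$, and using \eqref{eq:track} costs another $\eta M_1^2$. Thus $|\varphi_t-A_j(\xi_t)|\le4$, and Lemma~\ref{lem:labels} applies.

By \eqref{eq:track} and $\|\xi_J\|\le J$, we have $\|\Delta\|^2/(\eta J)\le\eta M_1^2(\|\xi_J\|^2/J+3)$. Since $3\le3KJ/Q$, this proves \eqref{eq:descent}. The last claim follows from \eqref{eq:track} with $t=J$, since every piece used is active somewhere in the ball.
\end{proof}

We call these $J$ epochs a \emph{window}.

\subsection*{Fitting the data}

We first show that $\cL$ falls to $e^{-6}$ within a bounded time and distance. The idea, that the features of a wide network hardly move, is standard; see \citet{du} and \citet{nguyen}.

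Let $\psi_i(\Theta)\in\R^m$ be the last hidden layer on the $i$th input, and put $N_m=m^{(H-1)/2}$. Consider the distinct inputs of $\bar D$, with a coordinate $1$ appended if $b_1$ is present, and let $\Sigma_0$ be their Gram matrix. By the law of large numbers, applied layer by layer, the Gram matrix of the vectors $\psi_i(\Theta_0)/N_m$ converges in probability to $\Sigma_{H-1}$, where
\[
\Sigma_{l+1}=\sigma^2\,\E\,\phi(z)\phi(z)^T,\qquad z\sim\mathcal N(0,\Sigma_l).
\]
Biases after the first layer vanish in this scaling. The matrix $\Sigma_1$ is positive definite: the functions $\phi(\ip{\cdot}{w})$ for the distinct inputs $w$ have their kinks on different hyperplanes, and so are linearly independent. Also $\Sigma_{l+1}\succeq\sigma^2\Sigma_l/4$, because $\phi(z)=(z+|z|)/2$ and the two terms are uncorrelated. So $\Sigma_{H-1}$ is positive definite.

Consequently there is a constant $a$, independent of $m$ and $d$, such that for large $m$ the following hold for $\bar D$ at initialization, with probability at least $1-\delta/2$.
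\begin{itemize}
\item Some unit vector $\nu\in\R^m$ has $(2r_i-1)\ip{\nu}{\psi_i}\ge3N_m/a$ for all $i$.
\item The norms $\|W_1w_i\|$ and $\|b_l\|$, and $\|W_l\|_{\mathrm{op}}$ for $l\ge2$, are at most $a\sqrt m$.
\item $\cL\le aN_m$. (Given $\psi_i$, the output is a centered Gaussian of variance $O(N_m^2)$.)
\end{itemize}
Put $R=8a^2e^6+1$. By induction on $l$, moving the parameters by at most $R$ changes the $l$th hidden layer by $O(m^{(l-1)/2})$. So it changes $\psi_i$ by $O(N_m/\sqrt m)$, which is at most $N_m/a$ for $m\ge m_0$.

Fix such an $m$. Let $\cE$ be the above event intersected with $\{\|\Theta_0\|\le R_0\}$, where $R_0$ is so large that $\cE$ has probability at least $1-\delta$. Put $\mu=N_m/a$. By uniform continuity, for all data near $\bar D$, all small $\lambda$, and all $\Theta_0\in\cE$,
\[
F(\Theta_0)\le2a^2\mu,\qquad(2r_i-1)\ip{\nu}{\psi_i(\Theta)}\ge\mu\quad\text{whenever }\|\Theta-\Theta_0\|\le R .
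\]
The left side of the second inequality is the derivative of the active polynomial $q_{i,s}$ when $W_H$ moves in the direction $\nu$.

Take $M_1,M_2$ valid for all $F_i$ and all pieces on $\{\|\Theta\|\le R_0+R\}$. Put $\beta=\mu e^{-6}/2$, choose $Q$ with $15KM_1^2/Q\le\beta^2/2$, and take $\eta$ so small that Lemma~\ref{lem:window} applies and $\eta M_1J\le1$. Consider a window starting within $R-1$ of $\Theta_0$ at a point with $\cL>e^{-6}$. The margins change by $O(\eta J)$ during the window. So by \eqref{eq:slopes}, for small $\eta$ and $\lambda_0$, the component of $\Delta$ along $\nu$ is at least
\[
\eta J\big(0.9\,\mu e^{-6}-2\lambda(R_0+R)\big)\ge\eta J\beta .
\]
By \eqref{eq:descent}, $F$ drops by at least $\|\Delta\|^2/(2\eta J)\ge\beta\|\Delta\|/2\ge\eta J\beta^2/2$. The displacements of successive such windows therefore sum to at most $2F(\Theta_0)/\beta\le R-1$, so the argument can be repeated, and their number is bounded. After a bounded number $k_*$ of epochs we reach a point with $\cL\le e^{-6}$, and until then $\|\Theta\|\le R_0+R$.

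\subsection*{No regularization}

We adapt the monotonicity of the normalized margin from \citet{lyuli}, using the weighted norm of \citet{kunin}. Let $\Lambda$ be the identity if $p=H$. If $p=1$, let it be diagonal, with entries $1/H$ for the weights and $l/H$ for $b_l$. Replacing each $W_l$ by $tW_l$ and each $b_l$ by $t^lb_l$ multiplies $q_{i,s}$ by $t^H$. Hence
\begin{equation}\label{eq:euler}
\ip{\Lambda\Theta}{\nabla q_{i,s}(\Theta)}=p\,q_{i,s}(\Theta).
\end{equation}
Define
\[
\rho=\ip{\Lambda\Theta}{\Theta}^{1/2},\qquad u=\log(1/\cL),\qquad\Gamma=(u-5)/\rho^p,
\]
and note that $\|\Lambda\Theta\|\le\rho\le\|\Theta\|\le\sqrt H\rho$. At epoch $k_*$ we have $\Gamma\ge\gamma:=(R_0+R)^{-p}$. We show that $\Gamma$ does not decrease over a suitable window starting at any point with $\Gamma\ge\gamma$. Below, $c$ and $c'$ are positive constants that may change from line to line, and primes on other quantities denote their values at the end of the window.

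\paragraph{Choice of the window}
At the starting point $q_i\ge-\log(e^{\cL}-1)\ge u-\cL\ge4$. So $\rho$ is bounded away from $0$, and $\gamma\rho^p\le u\le c\rho^H$. Write $o(1)$ for any quantity bounded by $c\,\eta\cL\rho^b$ with fixed $c$ and $b$. Since $\cL\le e^{-\gamma\rho^p}$, such a quantity tends to $0$ with $\eta$, uniformly in the starting point. It remains $o(1)$ when multiplied by $u$ or by a power of $\rho$.

For a large constant $c_0$, take
\[
M_1=c_0\cL\rho^{H-1},\quad M_2=c_0\cL\rho^{2H-2},\quad Q=2+\lceil15Kc_0^2\rho^{2H}\rceil,\quad J=Q^K,\quad\tau=\eta J\cL .
\]
Because $J$ is polynomially bounded in $\rho$, the quantities $\tau$, $\eta M_1J$, and $\eta M_2J^2$ are all $o(1)$. On the ball of Lemma~\ref{lem:window}, the polynomials $q_{i,s}$ have gradients $O(\rho^{H-1})$ and Hessians $O(\rho^{H-2})$, and $q_i$ is $O(\rho^{H-1})$-Lipschitz. So $q_i$, and every $q_{i,s}$ active somewhere in the ball, equal $q_i(\Theta)+o(1)$ throughout it. At these values $|\ell'|$ and $\ell''$ are at most $2\cL$. The hypotheses of the lemma therefore hold for large $c_0$ and small $\eta$.

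\paragraph{Monotonicity}
Put $\alpha=\ip{\Lambda\Theta}{\Delta}/\rho^2$. By \eqref{eq:euler}, every gradient $\nabla q_{i,s}$ used in the window has inner product at least $p(u-\cL)-o(1)$ with $\Lambda\Theta$. By \eqref{eq:slopes}, the coefficients $-\ell'$ used in each epoch sum to at least $(1-o(1))\cL(1-\cL)$. Since $(1-\cL)(u-\cL)\ge u-1$, we get
\begin{equation}\label{eq:radial}
p\,\tau(u-2)\le\alpha\rho^2\le\rho\|\Delta\|\le c_0\tau\rho^H .
\end{equation}
Now divide \eqref{eq:descent} by $\cL$, and use \eqref{eq:radial} and the choice of $Q$. This gives
\[
u'-u\ge1-\frac{\cL'}{\cL}\ge\frac{\|\Delta\|^2}{\tau}-\frac{\tau}{\rho^2}\ge\frac{\alpha^2\rho^2}{\tau}-\alpha\ge p\,\alpha(u-3).
\]
On the other hand, \eqref{eq:radial} shows that $\alpha=o(1)$ and $\|\Delta\|^2=\alpha\rho^2\,o(1)$. So
\[
\rho'^2=\rho^2+2\alpha\rho^2+\ip{\Lambda\Delta}{\Delta}=\rho^2\big(1+2\alpha(1+o(1))\big),
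\]
and therefore
\[
(u-5)(\rho'/\rho)^p\le u-5+p\,\alpha(u-4)\le u'-5 .
\]
Thus $\Gamma'\ge\Gamma$. By induction, all epochs after $k_*$ are covered by such windows, and in each of them
\begin{equation}\label{eq:increment}
2\gamma\,\eta J\cL\rho^p\le\rho'^2-\rho^2\le c\,\eta J\cL\rho^H .
\end{equation}

\paragraph{Proof of (a)}
Within a window, the margins and every fixed power of $\rho$ change by $o(1)$. It is therefore enough to prove the bounds at the ends of windows. The margin bound follows from $q_i\ge u-1\ge\gamma\rho^p+4$.

By the upper bound in \eqref{eq:increment} and $\cL\le e^{-\gamma\rho^p}$, the quantity $\exp(\gamma\rho^p/2)$ grows by at most $cJ$ in a window of $J$ epochs. So it is at most $c(k+1)$ at epoch $k$, which gives $\|\Theta_k\|^p\le c\log(k+2)$.

Suppose $p=H$, and choose $c'$ with $\cL\ge\exp(-c'\rho^H)$. By the lower bound in \eqref{eq:increment}, $\exp(c'\rho^H)$ grows by at least $J/c$ in each window. So it is at least $(k-k_*)/c$ at epoch $k$, which gives the lower bound on $\|\Theta_k\|$.

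Finally, one use of example $i$ changes $g_{k,i}$ by at most $\eta|\ell'(q_i)|\,\|\Theta\|^{H-1}$. By \eqref{eq:increment}, a window therefore adds at most
\[
c\,\tau\rho^{H-1}\le c\,\rho^{H-1-p}(\rho'^2-\rho^2)\le c\,\big(\rho'^{\,H+1-p}-\rho^{H+1-p}\big)
\]
to $\sum_i\|g_{k,i}\|$. The first $k_*$ epochs add a bounded amount. Summing over windows and using the upper bound on $\rho$ completes the proof of (a).

\subsection*{Regularization}

Let $\lambda>0$. By \eqref{eq:euler}, a step on the batch $I$ changes $\rho^2$ by
\[
2\eta\sum_{i\in I}\Big(\frac{p\,q_i}{1+e^{q_i}}-\frac{2\lambda\rho^2}{n}\Big)+O(\eta^2),
\]
uniformly on bounded sets. Since $q/(1+e^q)\le1$, each term of the sum is at most $-p$ when $\rho^2\ge pn/\lambda$. So for small $\eta$, $\rho^2$ never exceeds $\max(R_0^2,pn/\lambda)+1$. Hence all iterates lie in a fixed closed ball $\mathcal K$, which is the first claim of (b).

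Now let $D=\bar D$, and take $\lambda_0\le e^{-6}(R_0+R)^{-2}$, so that $F<0.01$ at epoch $k_*$. Call $\Theta\in\mathcal K$ \emph{critical} if $0$ is a convex combination of gradients $\nabla F^j(\Theta)$ with $F^j(\Theta)=F(\Theta)$. The critical points form a compact set. The values of $F$ on this set have measure zero, by an argument like that of \citet{barbet}. Indeed, each of them is a critical value, for some set $\mathcal J$ of labels, of the smooth function
\[
(\Theta,t)\mapsto\sum_{j\in\mathcal J}t_jF^j(\Theta)\qquad\text{on the affine space }\sum_{j\in\mathcal J}t_j=1,
\]
and Sard's theorem applies. So there are numbers $0.01<a_1<a_2<0.1$ such that no critical point has $F\in[a_1,a_2]$. By compactness there is a $\zeta>0$ with the following property. If $\Theta\in\mathcal K$ and $F(\Theta)\in[a_1,a_2]$, then every convex combination of gradients $\nabla F^j(\Theta)$ with $|F^j(\Theta)-F(\Theta)|\le\zeta$ has norm at least $2\zeta$.

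Take $M_1,M_2$ valid on a neighbourhood of $\mathcal K$. Choose $Q$ so that $M_1/J\le\zeta$ and $15KM_1^2/Q\le\zeta^2$. Then take $\eta$ so small that Lemma~\ref{lem:window} applies and $2\eta M_1^2J\le\min(\zeta,a_2-a_1)$. During any window, $F$ stays within $a_2-a_1$ of its starting value. A window starting with $F\in[a_1,a_2]$ has $\|\Delta\|\ge\eta J\zeta$, so by \eqref{eq:descent} it ends with no larger a value. Hence every window after $k_*$ starts with $F\le a_2$, and $F<0.2$ at all later times. Since $\ell(1)>0.2$, all margins exceed $1$. This proves (b), and with it Proposition~\ref{prop:growth}.\hfill$\square$

\end{document}
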